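# A Metric on the Positives Makes the Nearest Neighbor Rule Optimal in a Gaussian Model Where a Shared Metric Needs exp(Ω(√d)) Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLFP algorithm learns a Mahalanobis metric that is used only for distances to positive examples. We show that this asymmetry changes what a nearest neighbor rule can do. Let the negatives follow $N(0,I_d)$ and the positives $N(0,(I-\Lambda)^{-1})$, where $\Lambda$ has trace zero, Frobenius norm $\tau$ and operator norm $O(\tau/\sqrt d)$. Let $d\to\infty$, with class sizes satisfying $d\ll m_+\ll m_-$, $\ln m_-\ll d/\tau^2$ and $\tau^2/\sqrt{2(\tau^2+d^2/m_+)}\to s\in(0,\infty)$.

For suitable hyper-parameters, and without its eigenvalue constraint, MLFP gives a 1-nearest neighbor rule whose ROC curve converges to that of $N(0,1)$ against $N(s,1)$. No learning algorithm has a better worst-case curve, and for $m_+\gg d^2$ it is the Bayes curve. In contrast, $k$-NN with one Mahalanobis metric for both classes needs $\exp(\Omega(\sqrt d/(k\tau)))$ stored points to beat chance by a constant, however the metric and the points are chosen. For polynomial sample sizes, imposing the eigenvalue constraint also brings the rule down to chance.

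## 1 Introduction and Notations

The training sample $S$ contains $m_+$ positives $p_i$ and $m_-$ negatives $n_i$ in $\mathbb R^d$. We put $m=m_++m_-$, $\alpha=m_+/m$ and $d_M(x,x')^2=(x-x')^TM(x-x')$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product.

Viola et al. (2020) measure distances to positives with a learned $d_M$ and distances to negatives with $d_I$. Their algorithm, MLFP, solves

$$\begin{aligned}\min_{M\succeq0}\ \frac1{m^3}\Big(&(1-\alpha)\sum_{y_i=y_j=1,\,y_l=-1}[1-c+d_M(x_i,x_j)^2-d_I(x_i,x_l)^2]_+\\&+\alpha\sum_{y_i=y_j=-1,\,y_l=1}[1-c+d_I(x_i,x_j)^2-d_M(x_i,x_l)^2]_+\Big)+\mu\|M-I\|_F^2,\end{aligned}\tag1$$

with the additional constraint $\lambda_{\max}(M)\le1$. The sums run over ordered triplets of labeled examples of $S$, repetitions included, and $c<1$.

Their guarantees rest on uniform stability and are expressed through the triplet risk. They leave two questions open. How close is the resulting classifier to the best possible one? Can it do anything that ordinary metric learning, possibly combined with resampling, cannot do?

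**The rule.** Fix $k=2r-1$. Given matrices $M_+$ and $M_-$, let $D_+(x)$ be the $r$-th smallest of the $d_{M_+}(x,p_i)^2$, and $D_-(x)$ the $r$-th smallest of the $d_{M_-}(x,n_i)^2$. With the metric $\gamma M_+$ on the positives, the $k$-NN vote is positive when $\gamma D_+(x)<D_-(x)$. MLFP has $M_-=I$.

We write TP and FP for the true and false positive rates given $S$. The factor $\gamma>0$, as in Viola et al. (2019), moves the rule along its ROC curve. A prescribed FP can be set on held-out negatives.

**The model.** The examples are independent, with laws
$$P_-=N(0,I),\qquad P_+=P_\Lambda=N(0,\Sigma),\qquad \Sigma=(I-\Lambda)^{-1}.$$
Put $\theta=\|\Lambda\|<1$, $\tau=\|\Lambda\|_F$ and $\Delta=\Sigma-I$. Limits are taken as $d\to\infty$ with $k$ fixed, and "w.h.p." means with probability tending to one. Our basic assumption is

**(A)** $m_+,m_-\to\infty$, $\ \liminf\tau>0$, $\ \operatorname{tr}\Lambda=o(\sqrt d)$, $\ \theta^2\ln m\to0$.

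The classes thus differ slightly in many directions. Assumption (A) implies
$$\|\Delta\|=O(\theta),\quad \|\Delta-\Lambda\|_F=O(\theta\tau),\quad \operatorname{tr}\Delta=\operatorname{tr}\Lambda+O(\tau^2),\quad \ln m=o(d).$$

**Results.**

- Under (A), with $\tau$ convergent and $\Lambda$ known, two class-dependent metrics make 1-NN Bayes optimal, however slowly the sample grows (Theorem 1).
- Under (A), for a flat spectrum and $d\ll m_+\ll m_-$, the single metric learned by (1) without the eigenvalue constraint attains the separation $s=\lim\tau^2/\sqrt{2(\tau^2+d^2/m_+)}$, assumed positive and finite (Theorem 2). The same examples serve to learn the metric and to vote.
- No algorithm attains a larger separation in the worst case (Theorem 3).
- With a shared metric and $N$ arbitrary stored points, $\mathrm{TP}-\mathrm{FP}\le\frac{\theta}{1-\theta}\,k\ln N$ (Theorem 4 and Corollary 1).
- For a flat spectrum and polynomial $m$ in the setting of Theorem 2, every metric on the positives with $\lambda_{\max}(M)\le1$ is asymptotically no better than chance (Theorem 5).

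The mechanism is as follows. With a shared metric, the term $x^TMx$ cancels from every comparison of distances, so the rule is polyhedral. With two metrics, the quadratic form $x^T(M_--M_+)x$ remains. In high dimension, the rest of the distance to the nearest neighbor is almost constant, and this form alone decides.

Theorem 4 and its corollary are non-asymptotic. The other theorems are limits. In Theorems 1 and 2 our proof gives only logarithmic convergence, and it does not describe the regime $\mathrm{FP}\to0$.

**Earlier work.** In fixed dimension, the limiting error of 1-NN generally exceeds the Bayes error when the classes overlap (Cover and Hart, 1967). Class-dependent metrics have been studied experimentally (Weinberger and Saul, 2009; Prekopcsák and Lemire, 2012). Verma and Branson (2015) bound the sample complexity of metric learning, and Aghbalou et al. (2024) prove consistency under imbalance with $k\to\infty$.

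In high dimension, Hall et al. (2005) showed that distance concentration can defeat 1-NN. Chan and Hall (2009) and Ghosh et al. (2024) correct the rule by modifying the distances. The latter obtain vanishing error for well separated classes, whereas our classes may overlap and we identify the exact optimal curve.

The closest lower bound is due to De, Nadimpalli and Servedio (2024): a polytope approximating the ball of radius $\sqrt d$ in Gaussian measure needs $\exp(\Omega(\sqrt d))$ facets. We borrow their idea of differentiating the Gaussian measure with respect to scale, and treat arbitrary unions of cells of a convex partition by a different estimate. We know of no earlier optimality theorem or superpolynomial separation for class-dependent metrics.

## 2 Classification Guarantees

This section shows that the rule behaves like a quadratic classifier, and then identifies that classifier.

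### 2.1 Separation and Spread Families

Let $\Phi$ be the standard normal distribution function and $\mathrm{ROC}_s(u)=\Phi(s+\Phi^{-1}(u))$. This is the optimal ROC curve for $N(0,1)$ against $N(s,1)$.

**Definition 1.** The rule has *separation $s$* if $\sup_{\gamma>0}|\mathrm{TP}(\gamma)-\mathrm{ROC}_s(\mathrm{FP}(\gamma))|\to0$ in probability.

For a stored point $z$ we have $d_M(x,z)^2=x^TMx+z^TMz-2(Mz)\cdot x$. The next property will be required of the pairs $(Mz,z^TMz)$.

**Definition 2.** A sequence of families $(v_i,b_i)_{i\le N}$ in $\mathbb R^d\times\mathbb R$, with $N\to\infty$, is *spread at scale $\sigma$ around $b$* if:

(i) $\max_{i,j}|v_i\cdot v_j-\sigma^2\mathbf 1_{i=j}|=o(\sigma^2)$;

(ii) all the $b_i$ are at least $b-2.2\,\sigma\sqrt{\ln N}$, and at least half of them are at most $b+0.1\,\sigma\sqrt{\ln N}$.

Lemmas 1, 2 and 4 are stated for deterministic sequences. When their hypotheses hold in probability, so do their conclusions, by passing to almost surely convergent subsequences.

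### 2.2 Preliminary Results

Below, $g$ and $g'$ are independent standard Gaussian vectors. Besides the Sudakov–Fernique inequality and the usual bounds on Gaussian maxima, we use four published facts.

**Proposition 1.**

(a) (Laurent and Massart, 2000.) For $A\succeq0$ and $u>0$, each of the inequalities
$$-2\|A\|_F\sqrt u\ \le\ g^TAg-\operatorname{tr}A\ \le\ 2\|A\|_F\sqrt u+2\|A\|u$$
fails with probability at most $e^{-u}$. By polarization, $|g^TAg'|\le2\|A\|_F\sqrt u+\|A\|u$ with probability at least $1-4e^{-u}$.

(b) (See Chatterjee, 2014.) Let $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$ with $0\le\rho\le1$. For Lipschitz $f$,
$$\operatorname{Var}f(g)=\int_0^1\mathbb E[\nabla f(g)\cdot\nabla f(g_\rho)]\,d\rho.$$
By hypercontractivity, $\mathbb P(g\in A,\,g_\rho\in A)\le\mathbb P(g\in A)^{2/(1+\rho)}$.

(c) (Brascamp and Lieb, 1976; Ledoux, 2001.) Consider a density proportional to $e^{-V}$ on a convex subset of a Euclidean space, with $\nabla^2V\succeq\lambda I$. Every $L$-Lipschitz $f$ satisfies $\operatorname{Var}f\le L^2/\lambda$ and $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/(2\lambda)}$.

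(d) (Davidson and Szarek, 2001.) The second-moment matrix of $N\ge d$ standard Gaussian vectors is w.h.p. within $O(\sqrt{d/N})$ of $I$ in operator norm. A standard Gaussian element of the space of symmetric matrices has operator norm at most $(1+o_P(1))\sqrt{2d}$.

We begin with quadratic classifiers.

**Lemma 1.** *Suppose that $\theta\to0$, that $Q$ is symmetric with $\|Q\|=o(\|Q\|_F)$, and that $\langle Q,\Delta\rangle/(\sqrt2\|Q\|_F)\to s$. Then $(x^TQx-\operatorname{tr}Q)/(\sqrt2\|Q\|_F)$ converges in law to $N(0,1)$ under $P_-$ and to $N(s,1)$ under $P_+$.*

*In particular, if $\theta\to0$ and $\tau\to\sqrt2\,s>0$, the optimal ROC curve converges uniformly to $\mathrm{ROC}_s$.*

*Proof.* Under $P_+$, the form $x^TQx$ has mean $\operatorname{tr}Q+\langle Q,\Delta\rangle$. It is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$. These weights have Euclidean norm $(1+o(1))\|Q\|_F$ and maximum modulus $o(\|Q\|_F)$, so Lyapunov's theorem applies. The same holds under $P_-$ with $\Sigma=I$.

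By the Neyman–Pearson lemma, the optimal tests threshold $x^T\Lambda x$. Moreover $\langle\Lambda,\Delta\rangle=(1+o(1))\tau^2$. Uniform convergence follows because the limiting distribution functions are continuous and $\mathrm{ROC}_s$ is continuous on $[0,1]$. ∎

The next lemma removes the randomness of the nearest neighbor. Its variance estimate follows the superconcentration method of Chatterjee (2014), which goes back to Talagrand.

**Lemma 2.** *Let $(v_i,b_i)_{i\le N}$ be spread at scale $\sigma$ around $b$, and suppose $\theta^2\ln N\to0$. Let $R(x)$ be the $r$-th smallest of the scores $b_i-2v_i\cdot x$. There is a number $a=b+O(\sigma\sqrt{\ln N})$ such that $R(x)=a+o_P(\sigma)$ under both $P_-$ and $P_+$.*

*Proof.* Take $a=\mathbb ER(g)$. The estimate on $a$ follows from (ii) and $\mathbb E\max_i|v_i\cdot g|=O(\sigma\sqrt{\ln N})$.

Let $J(g)$ be the almost surely unique index attaining $R(g)$, and $\pi=\max_i\mathbb P(J(g)=i)$. We first show that $\pi\to0$.

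Divide the indices with $b_i\le b+0.1\,\sigma\sqrt{\ln N}$ into $r$ groups of size at least $\lfloor N/(2r)\rfloor$. By (i) and Sudakov–Fernique, the maximum of $v_i\cdot g$ over each group has mean at least $(1-o(1))\sigma\sqrt{2\ln N}$. Its variance is $O(\sigma^2)$. Since $2\sqrt2-0.1>2.6$, we have w.h.p.
$$R(g)\le b-2.6\,\sigma\sqrt{\ln N}.$$
On this event, $J(g)=i$ forces $2v_i\cdot g\ge0.4\,\sigma\sqrt{\ln N}$. The probability of this tends to zero uniformly in $i$, so $\pi\to0$.

As $\nabla R=-2v_J$ almost everywhere, Proposition 1(b) gives
$$\operatorname{Var}R(g)\le4\sigma^2\int_0^1\mathbb P\big(J(g)=J(g_\rho)\big)\,d\rho+o(\sigma^2)\le4\sigma^2\int_0^1\pi^{\frac{1-\rho}{1+\rho}}\,d\rho+o(\sigma^2)=o(\sigma^2).$$
This proves the claim under $P_-$. Under $P_+$, write $x=\Sigma^{1/2}g$. Then
$$|R(x)-R(g)|\le2\max_i|v_i\cdot(\Sigma^{1/2}-I)g|=O_P(\theta\sigma\sqrt{\ln N})=o_P(\sigma).\qquad∎$$

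A Gaussian sample is spread when the metric does not depend on it.

**Lemma 3.** *Let $z_1,\dots,z_N$ be independent with law $N(0,\Gamma)$, where $N\to\infty$ and $\|\Gamma-I\|\to0$. Let $M\succeq0$ be deterministic with $\|M\|\sqrt{\ln N}=o(\|M\|_F)$. Then $(Mz_i,z_i^TMz_i)$ is spread, in probability, at scale $\sigma=\|M\|_F$ around $b=\operatorname{tr}(M\Gamma)$. This holds even with the constants $2.1$ and $0.05$ in (ii).*

*Proof.* Apply Proposition 1(a) to $A=\Gamma^{1/2}M^2\Gamma^{1/2}$ with $u=3\ln N$. We have $\operatorname{tr}A=(1+o(1))\sigma^2$, and the deviations are $O(\|M\|\sigma\sqrt{\ln N}+\|M\|^2\ln N)=o(\sigma^2)$. A union bound over pairs gives (i).

Next take $A=\Gamma^{1/2}M\Gamma^{1/2}$ and $u=1.1\ln N$. Since $2\sqrt{1.1}<2.1$, a union bound gives the first part of (ii). By Chebyshev's inequality, each $b_i$ exceeds $b+0.05\,\sigma\sqrt{\ln N}$ with probability $O(1/\ln N)$. Markov's inequality for the number of such indices gives the second part. ∎

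We can now reduce the neighbor rule to Lemma 1.

**Lemma 4.** *Assume (A). Put $Q=M_--M_+$ and $\sigma_\pm=\|M_\pm\|_F$. Suppose that $(M_+p_i,p_i^TM_+p_i)$ and $(M_-n_i,n_i^TM_-n_i)$ are spread at scales $\sigma_\pm$ around $b_\pm$. Suppose also that, for some $T$:*

1. *$b_\pm$ and $\operatorname{tr}M_\pm$ are $(1+o(1))T$, and $\sigma_\pm\sqrt{\ln m}=o(T)$;*
2. *$\sigma_\pm$ and $\langle M_\pm,\Delta\rangle$ are $O(\|Q\|_F)$, and $\|Q\|=o(\|Q\|_F)$;*
3. *$\langle Q,\Delta\rangle/(\sqrt2\|Q\|_F)\to s$.*

*Then the rule has separation $s$.*

*Proof.* Under either class, $U_\pm=x^TM_\pm x-\operatorname{tr}M_\pm$ is $O_P(\|Q\|_F)$. Lemma 2 gives
$$D_\pm(x)=A_\pm+U_\pm+o_P(\|Q\|_F),$$
where the numbers $A_\pm=(2+o(1))T$ do not depend on the class of $x$. Since $\|Q\|_F\le\sigma_++\sigma_-=o(T)$, it follows that $2T\ln(D_\pm/A_\pm)=U_\pm+o_P(\|Q\|_F)$. Subtracting the two relations,
$$2T\Big(\ln\frac{D_-(x)}{D_+(x)}-\ln\frac{A_-}{A_+}\Big)=x^TQx-\operatorname{tr}Q+o_P(\|Q\|_F).$$
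The rules indexed by $\gamma$ are exactly the threshold tests on the left-hand side. After division by $\sqrt2\|Q\|_F$, its two distribution functions converge uniformly to those of $N(0,1)$ and $N(s,1)$, by Lemma 1. ∎

### 2.3 Known Covariance

The first application needs no flatness of the spectrum.

**Theorem 1.** *Assume (A) and $\tau\to\sqrt2\,s\in(0,\infty)$. Let*
$$\Lambda_0=\Lambda-\tfrac{\operatorname{tr}\Lambda}{d}I,\qquad M_-=(\Lambda_0^2)^{1/2},\qquad M_+=M_--\tfrac12\Lambda_0.$$
*For every fixed odd $k$, including $k=1$, the rule has separation $s$. Its ROC curve is therefore asymptotically the Bayes curve.*

*Proof.* We have $\|\Lambda_0-\Lambda\|_F\to0$ and $\|\Lambda_0\|\le2\theta$. Both metrics are positive semidefinite, with Frobenius norm of order one and operator norm $O(\theta)$. Lemma 3 thus applies to both classes.

The two metrics have the same trace $T\ge\|\Lambda_0\|_F^2/(2\theta)$, so $\sqrt{\ln m}=o(T)$. Also $\langle M_\pm,\Delta\rangle=O(1)$, whence $b_\pm=T+O(1)$. Finally, $Q=\Lambda_0/2$ and $\|\Delta-\Lambda_0\|_F\to0$. Lemma 4 gives the separation, and Lemma 1 identifies the Bayes curve. ∎

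### 2.4 The Learned Metric

We return to $M_-=I$. Let $\bar p,\bar n$ be the empirical means, and $\hat\Sigma_\pm$ the empirical covariances normalized by $m_\pm$. Define
$$H=\hat\Sigma_+-\hat\Sigma_--(\bar p-\bar n)(\bar p-\bar n)^T,\qquad \hat M=I-tH,$$
where $t$ is the largest number $2^j$, $j\in\mathbb Z$, such that $t\|H\|\le1/2$. This choice requires no knowledge of $\Lambda$.

Differences of covariances also underlie contrastive PCA (Abid et al., 2018). Here the difference comes from the particular weights $1-\alpha$ and $\alpha$ in (1).

**Lemma 5.** *Multiply the examples by a factor $a>0$ so that their norms are at most $K$, where $6K^2\le1-c$. Take $\mu=\alpha^2(1-\alpha)^2a^2/(2t)$. Then $\hat M$ is the unique solution of (1) without the eigenvalue constraint.*

*Proof.* Replacing each $[u]_+$ by $u$ bounds the objective from below. Up to a constant, this lower bound is
$$\alpha^2(1-\alpha)^2a^2\big\langle M,\ 2\hat\Sigma_+-\big(\hat\Sigma_++\hat\Sigma_-+(\bar p-\bar n)(\bar p-\bar n)^T\big)\big\rangle+\mu\|M-I\|_F^2.$$
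Its unique minimizer is $I-tH$, whose eigenvalues lie in $[1/2,3/2]$. At this matrix every squared distance is at most $6K^2$. All hinge arguments are then nonnegative, so the lower bound is attained. ∎

A common rescaling does not change the neighbors, so we keep the original scale. Put $\nu^2=\tau^2+d^2/m_+$ and assume

**(B)** $d=o(m_+)$, $\ m_+=o(m_-)$, $\ \theta=O(\nu/\sqrt d)$, $\ \tau^2/(\sqrt2\,\nu)\to s\in(0,\infty)$.

The third condition holds whenever the spectrum is *flat*, meaning $\theta=O(\tau/\sqrt d)$. The first and last conditions give $\liminf\tau>0$ and
$$\tau^2=O(1+d/\sqrt{m_+})=o(\sqrt d).\tag2$$
Let $C_\pm$ be the uncentered second-moment matrices of the two samples.

**Lemma 6.** *Assume (B), $\theta\to0$ and $\operatorname{tr}\Lambda=o(\sqrt d)$. Then $\|H\|=O(\nu/\sqrt d)$ w.h.p., and*
$$\|C_+-I\|_F=(1+o_P(1))\nu,\qquad\|H\|_F=(1+o_P(1))\nu,$$
$$\langle H,\Delta\rangle=(1+o_P(1))\tau^2,\qquad\operatorname{tr}H=o_P(\sqrt d).$$

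*Proof.* We have
$$H=\Delta+(C_+-\Sigma)-(C_--I)+E,\qquad E=-2\bar p\bar p^T+\bar p\bar n^T+\bar n\bar p^T.$$
The matrix $E$ has rank at most two and, w.h.p., norm $O(d/m_+)$. Proposition 1(d) gives the bound on $\|H\|$.

Write $C_+-\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$ with $W=m_+^{-1}\sum_i(g_ig_i^T-I)$, and expand $m_+^2\|W\|_F^2$ as a sum over pairs $(i,j)$. The diagonal terms are independent, with mean $d^2+d$ and variance $O(d^3)$. The terms with $i<j$ are centered and uncorrelated, with variance $2(d^2+d)$. Hence
$$\|C_+-\Sigma\|_F^2=(1+o_P(1))\,d^2/m_+.$$
Both $\|C_--I\|_F$ and $\|E\|_F$ are $o_P(d/\sqrt{m_+})$.

The products of $C_+-\Sigma$ and of $C_--I$ with $\Delta$ are centered, with variance $O(\tau^2/m_+)$. Also $\langle E,\Delta\rangle=O_P(\tau d/m_+)$. All three are $o_P(\tau^2)$, while $\|\Delta\|_F=(1+o(1))\tau$. This proves the estimates on the Frobenius norms and on $\langle H,\Delta\rangle$.

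Lastly, $\operatorname{tr}H=\operatorname{tr}\Delta+o_P(1)$, and $\operatorname{tr}\Delta=o(\sqrt d)$ by (2). ∎

The metric $\hat M$ depends on the points that vote. We handle this through its stability under the removal of two examples.

**Lemma 7.** *Under (A) and (B), the family $(\hat Mp_i,p_i^T\hat Mp_i)$ is spread, in probability, at scale $\|\hat M\|_F$ around some $b=(1+o_P(1))d$.*

*Proof.* By Lemma 6 and $\|H\|\ge\|H\|_F/\sqrt d$, w.h.p. $t$ lies between a constant multiple of $\sqrt d/\nu$ and $\sqrt d/\nu$. This interval contains a bounded number of powers of two. It is therefore enough to fix one of them, put $M=I-tH$, and work on the event $\|M-I\|\le1/2$. There $\sigma=\|M\|_F$ is of order $\sqrt d$. Note that
$$\varepsilon:=td/m_+\le\sqrt{d/m_+}\to0.$$

For indices $i,j$, possibly equal, the matrix
$$M^{ij}=I-t(C_+-C_-)+\frac t{m_+}\sum_{l\in\{i,j\}}p_lp_l^T$$
is independent of $(p_i,p_j)$. W.h.p., $\|p_i\|^2=\operatorname{tr}\Sigma+O(\sqrt{d\ln m_+})$ for all $i$. So $M-M^{ij}$ has rank at most four and norm $O(\varepsilon)$. Uniformly in $i,j$, it follows that
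$$\tfrac14I\preceq M^{ij}\preceq2I,\qquad\|M^{ij}\|_F=\sigma+o(1),\qquad\operatorname{tr}(M^{ij}\Sigma)=\operatorname{tr}(M\Sigma)+o(1).$$

The proof of Lemma 3 uses only tail bounds for one or two points, union bounds and Markov's inequality. Apply each tail bound conditionally on the other points, on the event $\frac14I\preceq M^{ij}\preceq2I$. This shows that
$$p_i^T(M^{ij})^2p_j=\sigma^2\mathbf 1_{i=j}+o_P(d)$$
uniformly. It also shows that the numbers $p_i^TM^{ii}p_i$ satisfy (ii) around $\operatorname{tr}(M\Sigma)$ with the constants $2.1$ and $0.05$. Replacing $M^{ij}$ by $M$ in the last display costs $O(\varepsilon d)$, which proves (i).

For (ii), write
$$p_i^TMp_i=p_i^TM^{ii}p_i-\frac t{m_+}\|p_i\|^4-t\,p_i^TEp_i.$$
The middle term equals $\frac t{m_+}(\operatorname{tr}\Sigma)^2+O(\varepsilon\sqrt{d\ln m_+})$. Given $p_i$, the variables $p_i\cdot\bar p-\|p_i\|^2/m_+$ and $p_i\cdot\bar n$ are centered Gaussians of variance $O(\|p_i\|^2/m_+)$. Thus w.h.p. the last term is $O(\varepsilon\ln m_+)$ for all $i$. Both errors are $o(\sigma\sqrt{\ln m_+})$, so (ii) holds around
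$$b=\operatorname{tr}(M\Sigma)-\frac t{m_+}(\operatorname{tr}\Sigma)^2.$$
Finally, $t=O(\sqrt d)$ and Lemma 6 give $\operatorname{tr}M=d+o_P(d)$. Hence $b=(1+O(\theta))\operatorname{tr}M+O(\varepsilon d)=d+o_P(d)$. ∎

This brings us to the main guarantee.

**Theorem 2.** *Assume (A) and (B). For every fixed odd $k$, including $k=1$, the rule with $M_+=\hat M$ and $M_-=I$ has separation*
$$s=\lim\frac{\tau^2}{\sqrt{2(\tau^2+d^2/m_+)}}.$$
*If moreover $m_+/d^2\to\infty$, its ROC curve is asymptotically the Bayes curve.*

*Proof.* The negatives are spread by Lemma 3 and the positives by Lemma 7. Apply Lemma 4 with $T=d$ and $Q=tH$.

The norms $\sigma_\pm$ and $\|Q\|_F$ are w.h.p. of order $\sqrt d$, while $\|Q\|\le1/2$. We have $\operatorname{tr}\hat M=d+o_P(d)$, $\ln m=o(d)$ and $\langle I,\Delta\rangle=o(\sqrt d)$. By Lemma 6,
$$\frac{\langle Q,\Delta\rangle}{\sqrt2\|Q\|_F}=(1+o_P(1))\frac{\tau^2}{\sqrt2\,\nu}\longrightarrow s,$$
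which also gives $\langle\hat M,\Delta\rangle=O(\sqrt d)$ w.h.p. All the hypotheses of Lemma 4 hold.

If $m_+\gg d^2$, then $\tau\to\sqrt2\,s$, and Lemma 1 identifies the Bayes curve. ∎

For example, take a flat traceless $\Lambda$ with $\tau=d^{(1-\eta)/4}$, where $0<\eta<1$, and polynomially many negatives. Then about $d^{1+\eta}$ positives give any prescribed separation, although $\hat M$ has of order $d^2$ entries.

## 3 Optimality Guarantees

We now show that the constant in Theorem 2 cannot be improved. A learning algorithm here maps the positives to an arbitrary measurable acceptance region. It may be randomized and may know $\tau$ and $P_-$, which covers any number of negatives.

**Theorem 3.** *Let $\tau$ and $m_+$ be sequences with $d=o(m_+)$ and $\tau^2/(\sqrt2\,\nu)\to s\in(0,\infty)$. For every learning algorithm, there are matrices $\Lambda$ with*
$$\operatorname{tr}\Lambda=0,\qquad\|\Lambda\|_F=(1+o(1))\tau,\qquad\|\Lambda\|\le3\tau/\sqrt d,$$
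*for which its output satisfies $\mathrm{TP}\le\mathrm{ROC}_s(\mathrm{FP})+o_P(1)$.*

*Proof.* In this proof, put $\theta=3\tau/\sqrt d$. By (2), the quantities $\theta$, $\theta\tau$ and $d\theta^4$ tend to zero.

The traceless symmetric matrices form a space of dimension $d(d+1)/2-1$. Draw $\Lambda$ from the isotropic Gaussian law on this space with $\mathbb E\|\Lambda\|_F^2=\tau^2$. Its variance per coordinate is $v=(2+o(1))\tau^2/d^2$. Condition it on the convex set $\mathcal K=\{\|\Lambda\|\le\theta\}$, whose probability tends to one by Proposition 1(d). Under this prior, $\|\Lambda\|_F=(1+o_P(1))\tau$.

**Step 1: the posterior mean.** Let $\psi(\Lambda)=-\frac12\ln\det(I-\Lambda)$ and $Y=\frac{m_+}2(C_+-I)$. The posterior density on $\mathcal K$ is proportional to
$$\exp\Big(\langle\Lambda,Y\rangle-\frac{\|\Lambda\|_F^2}{2v}-m_+\psi(\Lambda)\Big).$$
The second derivative of $\psi$ in direction $B$ is $\frac12\operatorname{tr}(\Sigma B\Sigma B)$. So, for every $Y$, Proposition 1(c) applies with
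$$\lambda=\frac1v+\frac{m_+}{2(1+\theta)^2}=(1+o(1))\frac{m_+\nu^2}{2\tau^2}.$$

Let $\bar\Lambda$ be the mean of this law. Its derivative in $Y$ is the covariance operator, of norm at most $1/\lambda$. At $Y=0$, the mean is traceless and invariant under orthogonal conjugation, hence zero. With the estimate on $C_+$ from Lemma 6,
$$\|\bar\Lambda\|_F\le\frac{\|Y\|_F}\lambda=(1+o_P(1))\frac{\tau^2}\nu=\sqrt2\,s+o_P(1).\tag3$$

**Step 2: the predictive law.** Let $\bar P$ be the posterior average of $P_\Lambda$. We compare it with $P_{\bar\Lambda}$ by the usual second-moment computation (see Cai and Ma, 2013). Put
$$\Sigma_0=(I-\bar\Lambda)^{-1},\qquad B=\Sigma_0^{1/2}(\Lambda-\bar\Lambda)\Sigma_0^{1/2},\qquad X=(I-B)^{-1}-I.$$
After whitening by $\Sigma_0$, the law $P_\Lambda$ becomes $N(0,I+X)$. If $X'$ is an independent posterior copy of $X$, Gaussian integration gives
$$1+\chi^2(\bar P\,\|\,P_{\bar\Lambda})=\mathbb E\det(I-XX')^{-1/2}\le e^{O(d\theta^4)}\,\mathbb Ee^{\langle X,X'\rangle/2}.$$
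The inequality follows from the series for the logarithm and $\|X\|,\|X'\|=O(\theta)$.

For large $d$, the map $\Lambda\mapsto X$ is 2-Lipschitz in Frobenius norm, and $\|X\|_F=O(\tau)$. Since $X=B+B^2(I-B)^{-1}$ and $\mathbb EB=0$, we have $\|\mathbb EX\|_F=O(\theta\tau)$. Applying Proposition 1(c) first in $X$ and then in $X'$ yields
$$\mathbb Ee^{\langle X,X'\rangle/2}\le\exp\big(\tfrac12\|\mathbb EX\|_F^2+O(v\tau^2)\big)\to1.$$
Thus the total variation distance between $\bar P$ and $P_{\bar\Lambda}$ tends to zero, uniformly in the sample.

**Step 3: conclusion.** Let $A$ be the acceptance region. The derivative of $\Lambda\mapsto P_\Lambda(A)$ in direction $B$ is $\operatorname{Cov}(\mathbf 1_A,\frac12x^TBx)$, which is $O(\|B\|_F)$. This map is therefore $O(1)$-Lipschitz on $\mathcal K$, and its posterior variance is $O(v)$. Together with Step 2,
$$\mathrm{TP}=\bar P(A)+o_P(1)=P_{\bar\Lambda}(A)+o_P(1).$$

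We have $\|\bar\Lambda\|\le\theta\to0$. By (3), we may pass to subsequences on which $\|\bar\Lambda\|_F\to\sqrt2\,s'$ with $s'\le s$. Then $P_{\bar\Lambda}(A)\le\mathrm{ROC}_{s'}(P_-(A))+o(1)$. For $s'>0$ this is Lemma 1, and for $s'=0$ it is the Lipschitz bound. Also $\mathrm{ROC}_{s'}\le\mathrm{ROC}_s$.

Consequently, for some $\eta_d\to0$, the inequalities
$$\mathrm{TP}\le\mathrm{ROC}_s(\mathrm{FP})+\eta_d,\qquad\big|\|\Lambda\|_F/\tau-1\big|\le\eta_d$$
hold together with probability at least $1-\eta_d$. The same is then true conditionally on at least one value of $\Lambda\in\mathcal K$. ∎

## 4 Limits of the Other Metrics

### 4.1 Shared Metrics

The Bayes rule responds to the Frobenius norm of the difference between the covariances. We show that a convex partition responds only to its operator norm, multiplied by the logarithm of the number of cells.

**Theorem 4.** *Let $\mathcal C_1,\dots,\mathcal C_N$ be a partition of $\mathbb R^d$ into convex sets. Let $P_-=N(0,I)$ and $P_+=N(0,\Sigma)$, for any $\Sigma\succ0$. Then*
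$$\frac12\sum_j|P_+(\mathcal C_j)-P_-(\mathcal C_j)|\le\|\ln\Sigma\|\,\ln N.$$

*Proof.* Put $L=\ln\Sigma$, and let $w_j(u)$ be the measure of $\mathcal C_j$ under $N(0,e^{uL})$. Discard the null cells and fix $u\in[0,1]$. Let $c_j$ and $V_j$ be the mean and covariance of $g$ conditioned on the convex set $e^{-uL/2}\mathcal C_j$. Differentiating the Gaussian density gives
$$w_j'=\tfrac12w_j\,\big\langle L,\ c_jc_j^T-(I-V_j)\big\rangle.$$

We use three facts.

- By convexity and Proposition 1(c), $I-V_j\succeq0$.
- By the law of total variance, $\sum_jw_j\operatorname{tr}(I-V_j)=\sum_jw_j\|c_j\|^2$.
- Jensen's inequality on the cell gives $e^{\|c_j\|^2}\le\mathbb Ee^{c_j\cdot g}/w_j$, so $\|c_j\|^2\le2\ln(1/w_j)$.

It follows that
$$\sum_j|w_j'|\le\frac{\|L\|}2\sum_jw_j\big(\|c_j\|^2+\operatorname{tr}(I-V_j)\big)\le2\|L\|\sum_jw_j\ln\frac1{w_j}\le2\|L\|\ln N.$$
Integrating over $u\in[0,1]$ completes the proof. ∎

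**Corollary 1.** *Take any $M\succeq0$, any $N$ labeled points and any $k$. Consider a classifier that depends only on the ordered list of the $k$ points nearest to the query for $d_M$, ties being broken by index. Then*
$$\mathrm{TP}-\mathrm{FP}\le\frac\theta{1-\theta}\,k\ln N.$$

*Proof.* For each stored $z$, the function $d_M(x,z)^2-x^TMx$ is affine in $x$. The queries with a given list thus form a convex set, and there are at most $N^k$ lists. Finally, $\|\ln\Sigma\|\le\theta/(1-\theta)$. ∎

The metric and the stored points may depend on $S$ and on $\Lambda$ itself. The bound therefore covers every algorithm that learns one Mahalanobis metric, combined with any oversampling, undersampling or prototype generation.

For a flat spectrum and bounded $\tau$, a constant advantage requires $N\ge\exp(\Omega(\sqrt d/k))$. Theorem 2 reaches the Bayes curve with $k=1$ and polynomially many examples.

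### 4.2 The Eigenvalue Constraint

Viola et al. impose $M\preceq I$ in order to lower the false negative rate. In our model, this constraint removes the whole advantage.

**Theorem 5.** *Assume (A), $\tau^2=O(\sqrt d)$, $\theta\ln m\to0$ and $\ln^3m=o(d)$. Fix an odd $k$. For the rule with $M$ on the positives, $I$ on the negatives and $\gamma=1$,*
$$\sup_{0\preceq M\preceq I}(\mathrm{TP}-\mathrm{FP})\le o_P(1).$$

*Proof.* Put $\ell=\sqrt{d\ln m}$. W.h.p., all stored points satisfy $z\cdot z'=d\,\mathbf 1_{z=z'}+O(\ell)$. Fix such a sample. The estimates below are uniform in $M$, and their constants may depend on $k$.

Let $Q=I-M$ and $q=\operatorname{tr}Q$. For $u\in\mathbb R$, give the positives and the negatives the respective scores
$$p^TMp-2(Mp)\cdot x-u,\qquad\|n\|^2-2n\cdot x.$$
Let $A_u$ be the set of queries for which the $k$ lowest scores have a positive majority. It increases with $u$, and the actual rule uses $u=x^TQx$.

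Under either class, all the linear terms are $O(\ell)$ w.h.p. Since $0\preceq Q\preceq I$, we also have $x^TQx=q+O_P(\sqrt q+\theta q)$.

**Case 1: $q\ge C\ell$ for a large constant $C$.** W.h.p. every positive has a lower score than every negative. Hence $\mathrm{FP}\to1$.

**Case 2: $q<C\ell$.** By the assumptions, we can choose $\eta$ with $\sqrt\ell+\theta\ell=o(\eta)$ and $\eta\ell/d\to0$. Then
$$\mathrm{TP}\le P_+(A_{q+\eta})+o(1),\qquad\mathrm{FP}\ge P_-(A_{q-\eta})-o(1).$$
For fixed $u$ the scores are affine, so Theorem 4 gives $P_+(A_u)\le P_-(A_u)+O(\theta\ln m)$. It remains to prove that $P_-(A_{q+\eta}\setminus A_{q-\eta})\to0$.

For a set $J$ of $k$ stored points, write minus the sum of their scores as $a_J\cdot x+b_J+uh_J$, where $h_J$ counts the positives in $J$. If $h_J\ne h_{J'}$, then $a_J-a_{J'}=2(M\tilde p+\tilde n)$. Here $\tilde p$ is a signed sum of at most $2k$ positives, and $\tilde n$ is a nonempty signed sum of at most $2k$ distinct negatives. From $\|M-I/2\|\le1/2$ and the near orthogonality of the stored points,
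$$\|M\tilde p+\tilde n\|\ge\|\tilde n+\tilde p/2\|-\|\tilde p\|/2=\Omega(\sqrt d).\tag4$$

For $\beta>0$, let $F(x,u)=\beta^{-1}\ln\sum_J\exp\big(\beta(a_J\cdot x+b_J+uh_J)\big)$, and let $w_J$ be the associated normalized weights. Then
$$\partial_u^2F=\frac\beta2\sum_{J,J'}w_Jw_{J'}(h_J-h_{J'})^2,\qquad\operatorname{tr}\nabla_x^2F=\frac\beta2\sum_{J,J'}w_Jw_{J'}\|a_J-a_{J'}\|^2.$$
By (4), the first quantity is at most $O(1/d)$ times the second. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}\nabla_x^2F(g,u)=\mathbb E[g\cdot\nabla_xF(g,u)]\le\mathbb E\max_Ja_J\cdot g=O(\ell).$$
Hence $\mathbb E\,\partial_uF(g,q+\eta)-\mathbb E\,\partial_uF(g,q-\eta)=O(\eta\ell/d)$, uniformly in $\beta$.

As $\beta\to\infty$, $\partial_uF(g,u)$ converges boundedly and almost surely to the number of positives among the $k$ lowest scores. This number is nondecreasing in $u$, and it grows by at least one on $A_{q+\eta}\setminus A_{q-\eta}$. That set therefore has probability $O(\eta\ell/d)\to0$. ∎

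The trace condition in (A) matters in Theorem 5. Take $\Sigma=(1+a)I$ with $a=d^{-1/5}$, and use $k=1$ with the contraction $M=(1+a)^{-1/2}I$. Each squared distance from a query to a stored point is a multiple of a $\chi^2_d$ variable. For a query of either class, the multiplier for the wrong class exceeds the one for the right class by the factor
$$\frac{2+a}{2\sqrt{1+a}}=1+\Theta(a^2).$$
By Proposition 1(a), both expected error rates are at most $2m\exp(-\Omega(d^{1/5}))$, even with a single positive. By Corollary 1, a shared metric needs $k\ln N=\Omega(d^{1/5})$ for a constant advantage. So on this problem, the constrained rule also has a superpolynomial advantage over every shared metric with fixed $k$.

## References

- Abid, A., Zhang, M., Bagaria, V., Zou, J. (2018). Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications* 9.
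- Aghbalou, A., Portier, F., Sabourin, A. (2024). Sharp error bounds for imbalanced classification: how many examples in the minority class? *AISTATS*.
- Brascamp, H., Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Cai, T., Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.
- Chan, Y., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* 96.
- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
- Cover, T., Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I.
- De, A., Nadimpalli, S., Servedio, R. (2024). Gaussian approximation of convex sets by intersections of halfspaces. *FOCS*.
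- Ghosh, A., Ghoshal, D., Banerjee, B., Ghosh, A. K. (2024). On high-dimensional modifications of the nearest neighbor classifier. arXiv:2407.05145.
- Hall, P., Marron, J., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67.
- Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Prekopcsák, Z., Lemire, D. (2012). Time series classification by class-specific Mahalanobis distance measures. *Adv. Data Anal. Classif.* 6.
- Verma, N., Branson, K. (2015). Sample complexity of learning Mahalanobis distance metrics. *NeurIPS*.
- Viola, R., Emonet, R., Habrard, A., Metzler, G., Riou, S., Sebban, M. (2019). An adjusted nearest neighbor algorithm maximizing the F-measure from imbalanced data. *ICTAI*.
- Viola, R., Emonet, R., Habrard, A., Metzler, G., Sebban, M. (2020). Learning from few positives: a provably accurate metric learning algorithm to deal with imbalanced data. *IJCAI*, with supplementary material.
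- Weinberger, K., Saul, L. (2009). Distance metric learning for large margin nearest neighbor classification. *JMLR* 10.
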